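# When Does Smoothing Beat Gradient Descent? Nearly Tight Complexity of Homotopy Methods with a Transformed Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The single loop Gaussian homotopy method matches the iteration complexity of gradient descent. Several later methods smooth a power or an exponential of the objective instead of the objective itself. We determine how much such a transform can gain.

Our oracle integrates a pointwise transform of $f$ against an arbitrary kernel. It sees $f$ up to a uniformly bounded error that may change between calls. Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth with initial gap $\Delta$, let $\kappa=L\Delta/\epsilon^2$, and let $d\ge C\log^2\kappa$. Up to powers of $\log\kappa$, the optimal number of iterations for finding an $\epsilon$-stationary point is

- $1+\kappa\min\{1,d/D\}^2$ for polynomial transforms of degree $D$,
- $1+\kappa\min\{1,d/N\}$ for $N$-th powers,
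- $1+\min\{\kappa,\,dL/(\beta\epsilon^2)\}$ for exponentials with inverse temperature $\beta$.

These rates hold for randomized algorithms making up to $e^{cd/\log\kappa}$ calls, and for errors between $e^{-cd/\log\kappa}$ and $1/(d\kappa)$ in units of $\epsilon^2/L$. The lower bounds follow from one growth condition on the transform. The upper bounds come from a single loop homotopy method with non-Gaussian kernels, and count oracle cost only. We also determine, up to a logarithm, how strong each transform must be for global optimization with this oracle.

## 1 Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)$$
for a smooth non-convex $f$. Gaussian homotopy (GH) works with $F(x,t)=\mathbb E[f(x+tu)]$, $u\sim\mathcal N(0,I_d)$, and lowers $t$ towards zero. Iwakiri, Wang, Ito and Takeda [1] showed that $x$ and $t$ can be updated in one loop. With a tuned schedule, their method SLGH finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, as gradient descent (GD) does.

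**Related research on the GH method.** A prominent way to strengthen GH is to transform the objective before smoothing it. Xu [2, 3] uses powers and exponentials. Entropy-SGD [4] and probabilistic Gaussian homotopy [5] smooth $e^{-\beta f}$. Moment bounds in polynomial optimization integrate polynomials of $f$ [6, 7].

The standard lower bounds for stationary points [8–12] concern oracles that inspect $f$ near a query point. They do not cover these integrals, each of which depends on $f$ everywhere. Appendix A gives a fuller comparison.

**Table 1.** Results up to logarithmic factors. The middle column assumes A1 below. The last column gives the parameter needed for global accuracy $\eta LR_0^2$ when a minimizer has norm at most $R_0$, under the conditions of Theorem 5.3.

| Transform | Iterations (Thm. 5.1) | Global optimization (Thm. 5.3) |
|---|---|---|
| polynomial of degree $D$ | $1+\kappa\min\{1,d/D\}^2$ | $D\approx d/\sqrt\eta$ |
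| $N$-th power | $1+\kappa\min\{1,d/N\}$ | $N\approx d/\eta$ |
| $e^{-\beta f}$ | $1+\min\{\kappa,\ dL/(\beta\epsilon^2)\}$ | $\beta\approx d/(\eta LR_0^2)$ |

**Motivation for this work.** The first-order setting of [1] treats a convolution of $f$ as an oracle. One hopes that this global information yields faster convergence or better solutions than GD. We ask when it does so in the worst case, allowing every kernel and every update rule.

Steep transforms are the main obstacle to a lower bound. A polynomial of degree comparable to $d$ can amplify a well of exponentially small volume, so hiding the well in a small set is not enough. We surround the descending path with exponentially many ridges of random height. These ridges create no stationary points before the end of the path. A transform that amplifies the path also amplifies the oracle error on the ridges.

**Contributions.**

(1) We give a single loop method that is faster than GD whenever the available transforms separate low values from high values strongly enough (Theorem 3.2).

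(2) We prove a lower bound for any family of continuous transforms in terms of one quantity, its contrast (Theorem 4.1).

(3) Under A1, these bounds match up to logarithms for the families in Table 1 (Theorem 5.1). They also give two-sided bounds for every scale-invariant family of monotone transforms (Theorem 5.2). The same tools treat global optimization (Theorem 5.3).

## 2 Homotopy methods with a transformed objective

**Notation.** Norms are Euclidean or operator norms, and $[T]=\{1,\dots,T\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\operatorname{osc}(\varphi;I)=\max_I\varphi-\min_I\varphi$, $\kappa=L\Delta/\epsilon^2$ and $\ell=\log\kappa$.

**Definition 2.1.** A *transform family* $\Phi$ is a set of continuous functions $\mathbb R\to\mathbb R$ that is closed under $\varphi\mapsto b\,\varphi(\cdot+a)+b'$ for real $a,b,b'$. Affine functions are always included.

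A *measurement* is a pair $(\mu,\varphi)$. Here $\mu$ is a nonnegative $\sigma$-finite measure on $\mathbb R^d$, and $\varphi(x,u)$ is measurable with $\varphi(x,\cdot)\in\Phi$ for every $x$. We require $\int\max_{|u|\le b(1+\|x\|)}|\varphi(x,u)|\,d\mu<\infty$ for all $b>0$. A *legitimate answer* for $f$ is any number
$$\int\varphi(x,f'(x))\,d\mu(x),\qquad f'\text{ measurable},\quad \sup|f'-f|\le\nu .$$

Affine transforms already give point values, finite differences, $F$, $\nabla_xF$ and $\partial_tF$. We consider three further families:

- $\mathrm{Pol}_D$, the polynomials of degree at most $D$;
- $\mathrm{Pow}_N$, generated by $u^k$ for integers $1\le k\le N$;
- $\mathrm{Exp}_\beta$, generated by $e^{bu}$ for $|b|\le\beta$.

The error model is Assumption A3 of [1], except that $f'$ may differ between measurements. Some error is needed to distinguish the families, since exact measurements of powers can be combined into any polynomial.

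In one *iteration*, a randomized algorithm submits a batch of measurements chosen from its earlier answers. Let $\mathcal I(\Phi)$ be the least number of iterations in which some algorithm finds $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$, with probability at least $2/3$. It must do so for all objectives and all legitimate answers in the following setting.

**Assumption A1.** Put $B=\exp(c_0d/\ell)$, where $c_0$ is a small absolute constant.

1. $f$ is Lipschitz with an arbitrary constant, $\nabla f$ is $L$-Lipschitz, and $f(0)-\min f\le\Delta$.
2. $\kappa\ge C$ and $d\ge C\ell^2$, with $C$ large enough that $B\ge(d\kappa)^2$.
3. $1/B\le\nu L/\epsilon^2\le1/(d\kappa)$, and the algorithm makes at most $B$ measurements in total.

## 3 Single loop transformed homotopy algorithm

### 3.1 Motivation

To outrun GD, we want to find a low point of a large ball in one iteration. The following property of a transform suffices.

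**Definition 3.1.** An *$(h,R,\Gamma)$-selector* is a $\varphi\in\Phi$ that is nonincreasing on $(-\infty,0]$, has $|\varphi|\le1$ on $[0,R]$, and satisfies $\varphi(-h)\ge\Gamma$.

**Lemma 3.1 (Selection).** Let $X\subset\mathbb R^d$ be finite with $|X|\ge2$. Suppose $\Phi$ has an $(h,R,4|X|^2)$-selector and $\nu\le h/\log(10^4|X|)$. Let $\tau$ be given, with
$$\min_Xf\le\tau-2h,\qquad \max_Xf\le\tau+R-2h .$$
Then one iteration with $2\lceil\log_2|X|\rceil$ measurements finds $x\in X$ with $f(x)<\tau+h$, with probability at least $1/2000$.

### 3.2 The algorithm

We rescale so that $L=\epsilon=1$ and $\Delta=\kappa$. The radius $t$ of the kernel decreases within the loop that updates $x$.

**Algorithm 1.**

*Require:* powers of two $1\le t_{\min}\le t_{\max}\le\kappa$.

Set $\delta=1/(4+4\log_2\kappa)$, $x=0$, $t=t_{\max}$ and $\alpha=1/4$. While $t\ge t_{\min}$:

1. Measure $f(x)$, obtaining $\hat f$. By finite differences, compute $g$ with $\|g-\nabla f(x)\|\le0.1$.
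2. Set $h=\delta t/10$ and $\tau=\hat f-\alpha t-2h$. Let $X$ be a maximal $(\delta/50)$-separated subset of the ball of radius $t$ around $x$. Run $\lceil C\ell\rceil$ independent copies of Lemma 3.1 in parallel.
3. Measure $f$ at the resulting points and, if $g\ne0$, at $x-tg/\|g\|$. If some answer is at most $\hat f-\alpha t-2\nu$, move $x$ to that point. Otherwise set $t\leftarrow t/2$ and $\alpha\leftarrow\alpha+\delta$.

*Final phase:* recomputing $g$ each time, repeat $x\leftarrow x-g/(2\|g\|)$ until $\|g\|<0.9$. Return $x$.

### 3.3 Convergence analysis

**Theorem 3.2 (Convergence).** Suppose A1 holds with $L=\epsilon=1$. Suppose $\Phi$ has a $(\delta t/10,\,5t^2,\,e^{Cd\ell})$-selector for each $t\in[t_{\min},t_{\max}]$. With probability at least $2/3$, Algorithm 1 finds a point with $\|\nabla f\|\le1$ in
$$O(\kappa/t_{\max}+t_{\min}+\ell)$$
iterations, each with $O(d\ell^2)$ measurements. The final phase alone, started at $0$, needs $O(\kappa)$ iterations and no selector.

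All proofs are in Appendix B.

## 4 Lower bound for transformed homotopy

### 4.1 Contrast

For a compact interval $I$ and $\rho\ge1$, let $I^+$ be $I$ extended by $|I|/\rho$ on each side.

**Definition 4.1.** Let $\Gamma\ge1$. The family $\Phi$ has *contrast at most $\Gamma$ at ratio $\rho$ and depth $H$* if
$$\operatorname{osc}(\varphi;I^+)\le\Gamma\operatorname{osc}(\varphi;I)\qquad\text{for all }\varphi\in\Phi\text{ and }|I|\le\rho H. \tag{1}$$

**Theorem 4.1 (Lower bound).** Suppose A1 holds. If $\Phi$ has contrast at most $B$ at ratio $\rho$ and depth $H\le\Delta$, then
$$\mathcal I(\Phi)\ge\frac{cLH}{\rho\,\epsilon^2}-1 .$$

### 4.2 Masking by random ridges

The proof uses the following structure, which we call a *ridge system*.

There are $K\le T$ groups of $M$ *cells*. Each cell $v$ has a Lipschitz *ridge* $\psi_v:\mathbb R^d\to[0,P]$ and a Borel *core* $Q_v$ on which $\psi_v\ge1$. Within a group, the sets $\{\psi_v>0\}$ are disjoint.

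Each $j\in[T]$ is assigned a group and a *key* $c_j$, which is a cell of that group. The keys determine Lipschitz functions $g_0,\dots,g_T$ and $u_1,\dots,u_T$, where $u_j$ depends only on $c_1,\dots,c_{j-1}$. For every choice of keys,
$$|g_{j-1}-u_j|\le1,\qquad |g_j-g_{j-1}|\le\psi_{c_j}\mathbf 1_{Q_{c_j}}. \tag{2}$$

Draw independent *heights* $a_v$. Each is zero with probability $1/2$, and is otherwise uniform on $[0,a_*]$, where $a_*=4\rho+2$. Given the heights, draw the keys independently and uniformly from the zero-height cells of their groups, choosing arbitrarily if there are none. Put
$$f_j=g_j+\sum_va_v\psi_v .$$

**Lemma 4.2 (Masking).** Let $0<\nu\le1$. Suppose (1) holds at depth $4P$, and $M\ge C(nT\rho P\Gamma/\nu)^5$. There is an answering rule, depending only on a measurement and a function, with the following property.

Take a deterministic algorithm with at most $n$ measurements, and indices $i(1),i(2),\ldots\in[T]$. Answer iteration $s$ by applying the rule to $f_{i(s)-1}$. Suppose that in this run the measurements of iteration $s$ are determined by the heights and $c_1,\dots,c_{i(s)-1}$. Then, with probability at least $0.9$, every group has at least $M/4$ zero-height cells and every answer is legitimate for $f_T$.

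**Lemma 4.3 (Hard functions).** Let $T=2^K-1$ and $d\ge CK$. There is a ridge system with $M\ge e^{cd/K}$ and $P\le C2^K$ such that:

1. $g_j$ depends only on the keys with index at most $j+1$.
2. $f_T$ is Lipschitz and $C\rho$-smooth, and $f_T(0)-\min f_T\le3\cdot2^K$.
3. If all keys have height zero, then $\|\nabla f_T\|>1/600$ outside $Q_{c_T}$.

## 5 Consequences for speed and solution quality

**Theorem 5.1 (Iteration complexity).** Under A1,
$$\frac{c\kappa}{1+(D/d)^2\ell^2}-1\le\mathcal I(\mathrm{Pol}_D)\le\frac{C\kappa}{1+(D/d)^2\ell^{-3}}+C\ell,$$
$$\frac{c\kappa}{1+(N/d)\ell}-1\le\mathcal I(\mathrm{Pow}_N)\le\frac{C\kappa}{1+(N/d)\ell^{-2}}+C\ell,$$
$$c\min\Big\{\kappa,\frac{dL}{\beta\epsilon^2\ell}\Big\}-1\le\mathcal I(\mathrm{Exp}_\beta)\le C\min\Big\{\kappa,\frac{dL\ell^2}{\beta\epsilon^2}\Big\}+C\ell .$$

In particular, degree $D\le d/\log\kappa$ gives at most a constant-factor gain over GD in this model, whatever kernels are used. Beyond degree $d$, and up to logarithms, the gain from Chebyshev polynomials is the square of the gain from powers. No polynomial transform gains more.

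For a general family, let $\rho_\Phi(\Gamma)\in[1,\infty]$ be the infimum of the ratios at which (1) holds for all intervals.

**Theorem 5.2 (Monotone transforms).** Suppose A1 holds. Let $\Phi$ consist of monotone functions and be closed under $\varphi\mapsto\varphi(b\,\cdot)$ for $b\ne0$. Then
$$\frac{c\kappa}{\rho_\Phi(e^{c_0d/\ell})}-1\le\mathcal I(\Phi)\le\frac{C\kappa\ell}{\rho_\Phi(e^{Cd\ell})}+C\ell .$$

The last theorem concerns the value of the solution and does not use A1.

**Theorem 5.3 (Global optimization).** Consider Lipschitz, $L$-smooth objectives having a global minimizer of norm at most $R_0$. Let $d\ge C$, $0<\eta\le c$, and
$$e^{-cd}\le\frac{\nu}{LR_0^2}\le\frac{c\eta}{d\log(1/\eta)} .$$
The task is to find $\hat x$ with $f(\hat x)\le\min f+\eta LR_0^2$, with probability at least $2/3$. For the three families, define the critical parameters
$$D_*=d/\sqrt\eta,\qquad N_*=d/\eta,\qquad \beta_*=d/(\eta LR_0^2).$$

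1. If the parameter of the family is at most $c$ times its critical value, then $e^{cd}$ measurements do not suffice, in any number of iterations.
2. If it is at least $C\log(1/\eta)$ times its critical value, then three iterations with $O(d\eta^{-1}\log(1/\eta))$ measurements suffice.

## 6 Summary and future work

Under A1, smoothing can beat GD by more than a constant factor only if the contrast of the transform is nearly exponential in the dimension. For polynomials, powers and exponentials, we found the resulting gain up to logarithms.

Our upper bounds use random kernels on exponentially large sets, so they are not running-time bounds. We do not know whether Gaussian kernels alone attain them. Our lower bounds need a nonzero error and a transform that acts on the single value $f(x)$. Removing either restriction for polynomials is left open.

## Appendix A. Related work

**Lower bounds for local oracles.** Carmon et al. [8] proved the $\Omega(\kappa)$ bound using a chain whose links must be discovered in order. Zhou et al. [9] treat parallel queries, and Xia and Yuan [12] treat function values. Recursive constructions give the bound for $d\ge7$ [10], and up to logarithms for $d\ge6$ [11]. Lemma 4.3 draws on both the chain and the recursion ideas. Its additional feature is that tall ridges can be added without creating earlier stationary points. The cited results allow exact answers, so ours do not subsume them.

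**Guarantees for the objective value.** The methods of [2, 3] approach a global optimum when the exponent is large enough. Theorem 5.3 quantifies how large it must be in the worst case. Laurent and Slot [7] prove a rate $O(\log^2D/D^2)$ for Lasserre's moment bounds [6] using Chebyshev-type polynomials, and show that it is nearly sharp for those bounds. Our polynomial selector uses the same idea. Our lower bound covers all adaptive algorithms in the present model and identifies the dependence on $d$.

**Techniques.** Lemma 3.1 combines random isolation [13], heavy-tailed rescaling [14], and the Laplace shift argument from differential privacy [15]. For affine transforms, $\nu$ acts like the tolerance of a statistical query [16]. Rounding answers to permit a union bound over transcripts is familiar from adaptive data analysis [17].

## Appendix B. Proofs for theorems and lemmas in Sections 3–5

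### B.1 The algorithm

**Proof for Lemma 3.1.** Let $\varphi$ be the selector. Put $w(u)=\max\{1,\varphi(u)\}$ for $u\le0$ and $w(u)=1$ for $u\ge0$. Then $w$ is nonincreasing, $|\varphi|\le w$ on $(-\infty,R]$, and $\varphi=w$ wherever $w>1$.

Let $\sigma=h/\log(10^4|X|)$. For each $x\in X$, independently draw a standard exponential $\xi_x$ and a variable $\zeta_x$ with density proportional to $e^{-|\zeta|/\sigma}$. Label $X$ by binary strings. For each bit position and each of its two values, measure
$$\sum_{x\text{ with that bit value}}\xi_x^{-2}\,\varphi\big(f'(x)-\tau+\zeta_x\big).$$
In each position, choose the bit whose answer is larger in absolute value. Return the point with that label, or any point if there is none.

Put $w_x^\pm=w(f(x)-\tau+\zeta_x\mp\nu)$, so that $w_x^-\le w_x^+$. Define the disjoint events
$$E_x=\Big\{w_x^->1,\quad \xi_x^{-2}w_x^-\ge10\sum_{y\ne x}\xi_y^{-2}w_y^+\Big\}.$$
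Let $E$ be the event that all $|\zeta_y|\le h$. It has probability at least $1-10^{-4}$.

On $E\cap E_x$, all arguments of $\varphi$ are at most $R$. The term of $x$ therefore dominates in every bit position, and $x$ is returned. Moreover, $w_x^->1$ gives $f(x)<\tau+h$.

Define $E_x^+$ like $E_x$, with $w_x^+$ in place of $w_x^-$. Shifting $\zeta_x$ by $2\nu\le2\sigma$ shows that $\Pr(E_x)\ge e^{-2}\Pr(E_x^+)$.

Now condition on shifts satisfying $E$. The variables $\theta_y=\xi_y/\sqrt{w_y^+}$ are independent exponentials with total rate $W=\sum_y\sqrt{w_y^+}$. Some $w_y^+$ is at least $4|X|^2$, so $W\ge2|X|$. We have
$$\Pr\big(\theta_y>1/W\text{ for all }y\ne x\big)\ge e^{-1},\qquad \mathbb E\sum_y\theta_y^{-2}\mathbf 1_{\theta_y>1/W}\le W^2 .$$
Hence $\sum_{y\ne x}\theta_y^{-2}\le10W^2$ with probability at least $e^{-1}-0.1\ge1/4$. Independently, $\theta_x\le1/(10W)$ with probability at least $\sqrt{w_x^+}/(20W)$.

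If $w_x^+>1$, these two events imply $E_x^+$. Such points carry total rate at least $W-|X|\ge W/2$. So the conditional probabilities of the $E_x^+$ sum to at least $1/160$. The success probability is at least
$$e^{-2}(1-10^{-4})/160-10^{-4}\ge1/2000. \qquad\square$$

**Proof for Theorem 3.2.** Finite differences with step $\sqrt\nu$ have error at most $2.5\sqrt{d\nu}\le0.1$. Also $\log|X|\le d\log(150t/\delta)\le Cd\ell$. Thus A1 gives the condition on $\nu$ in Lemma 3.1, and in particular $3\nu\le h$. Every accepted move has length at most $t$ and lowers $f$ by at least $\alpha t$.

We claim that a move is accepted with probability at least $1-\kappa^{-2}$ whenever
$$\min_{\|y-x\|\le t}f(y)\le f(x)-(\alpha+\delta)t. \tag{3}$$
Note that $\alpha+\delta\le1/2$ in every pass.

If $\|\nabla f(x)\|>3t$, the gradient candidate lowers $f$ by at least $t(3t-0.2)-t^2/2\ge2t$, so it passes the test.

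Otherwise $\|\nabla f\|\le4t$ on the ball. Then (3) gives
$$\min_Xf\le f(x)-\alpha t-9h\le\tau-2h,$$
and smoothness gives
$$\max_Xf\le f(x)+3.5t^2\le\tau+5t^2-2h .$$
Lemma 3.1 applies, and any point with $f<\tau+h$ passes the test. The repetitions prove the claim.

There are at most $4\kappa+O(\ell)$ passes. So with probability at least $2/3$, (3) is false whenever $t$ is halved. Assume this.

At radius $t_{\max}$ there are at most $4\kappa/t_{\max}$ moves. After a halving from $(t,\alpha)$, two moves would stay in the ball of (3) and lower $f$ by $(\alpha+\delta)t$. Hence each later radius has at most one move.

A step of the final phase has length $1/2$ and lowers $f$ by at least $0.8/2-1/8>1/4$. So $2t_{\min}$ such steps would contradict the last halving. At termination, $\|\nabla f(x)\|\le1$. The same decrease per step proves the last assertion of the theorem. $\square$

### B.2 Masking

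**Proof for Lemma 4.2.** For a measurement $(\mu,\varphi)$ and a function $g$, put
$$\mathcal A(g)=\Big[\int\min_{|e|\le\nu}\varphi(x,g(x)+e)\,d\mu,\ \int\max_{|e|\le\nu}\varphi(x,g(x)+e)\,d\mu\Big].$$
Every point of this interval is legitimate for $g$. To see this, choose measurable minimizers and maximizers $e(x)$, interpolate linearly between them, and use the intermediate value theorem. Write $Z=nT\rho P\Gamma/\nu$.

*Step 1: a rule with finitely many answers.* The function $u_1$ does not depend on the keys. By (2), every interval $[f_j(x)-\nu,f_j(x)+\nu]$ lies in the fixed band $u_1(x)+[-W,W]$, where $W=9T\rho P$. Define $\mathcal A_*$ like $\mathcal A(g)$, with the extrema taken over this band. It depends only on the measurement and contains every $\mathcal A(f_j)$.

Slide an interval of length $2\nu$ across the band in steps of $2\nu/\rho$. By (1), each step multiplies the oscillation by at most $\Gamma$. Therefore
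$$|\mathcal A_*|\le\Lambda|\mathcal A(f_j)|,\qquad \Lambda=(2\Gamma)^{\lceil W\rho/\nu\rceil+2}.$$

Divide $\mathcal A_*$ into $\lceil10\Lambda\rceil$ equal parts. The rule returns the division point nearest to the midpoint of $\mathcal A(f_j)$. Its distance from that midpoint is at most $|\mathcal A(f_j)|/20$.

Under this rule, the algorithm only ever uses measurements from a fixed finite set $\mathcal M$, with $\log|\mathcal M|\le CZ^2$.

*Step 2: the ridges widen the interval.* Fix a measurement in $\mathcal M$, an arbitrary sequence of keys, and an index $j$. Let $V$ be the group of $j$, and condition on the heights outside $V$. Put $b=u_j+\sum_{v\notin V}a_v\psi_v$. For $v\in V$ and $x\in Q_v$, define
$$I_x=b(x)+[1,a_*-1]\,\psi_v(x),\qquad\text{so that}\qquad I_x^+=b(x)+[-3,a_*+3]\,\psi_v(x).$$
Set
$$X_v=\int_{Q_v}\operatorname{osc}(\varphi(x,\cdot);I_x^+)\,d\mu,\qquad
Y_v=\int_{Q_v}\operatorname{osc}\big(\varphi(x,\cdot);f_{j-1}(x)+[-\nu,\nu]\big)\,d\mu .$$
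The $X_v$ depend neither on the heights in $V$ nor on $c_j,\dots,c_T$. The $Y_v$ are independent. By (2) and the disjointness of the cores,
$$0\le Y_v\le X_v,\qquad \sum_{v\in V}Y_v\le|\mathcal A(f_{j-1})| .$$

Given $a_v\ne0$, the value $f_{j-1}(x)$ is uniform on an interval that contains $I_x$ and has length at most $a_*P$. Cutting $I_x$ into pieces of length between $\nu/2$ and $\nu$ shows that
$$\int_{I_x}\operatorname{osc}(\varphi(x,\cdot);[u-\nu,u+\nu])\,du\ge\frac\nu2\operatorname{osc}(\varphi(x,\cdot);I_x).$$
Since $|I_x|\le4\rho P$, inequality (1) gives
$$\mathbb EY_v\ge\theta X_v,\qquad \theta=\frac{\nu}{4a_*P\Gamma}\ge\frac1{24Z}.$$
As $Y_v\le X_v$, it follows that $\Pr(Y_v\ge\theta X_v/2)\ge\theta/2$.

Call the $M_0=\lceil CZ^3\log M\rceil$ cells with the largest $X_v$ *heavy*, breaking ties in a fixed order. By Chernoff's bound, at least $\theta M_0/4$ heavy cells satisfy $Y_v\ge\theta X_v/2$, except with probability $e^{-\theta M_0/16}$. When they do, every cell $v\in V$ that is not heavy has
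$$X_v\le\frac{8}{\theta^2M_0}|\mathcal A(f_{j-1})|\le\frac{|\mathcal A(f_{j-1})|}{20T}. \tag{4}$$

Take a union bound over the $|\mathcal M|M^TT$ choices of measurement, keys and index. With probability at least $0.95$ over the heights, (4) holds for all these choices, and each group has at least $M/4$ zero-height cells. Fix such heights.

*Step 3: the undiscovered keys are not heavy.* Consider a measurement of iteration $s$ and an index $j\ge i(s)$. Its heavy set is determined by $c_1,\dots,c_{j-1}$. Thus $c_j$ is heavy with probability at most $4M_0/M$. The total over all such pairs is at most $4nTM_0/M\le0.05$, because $M\ge CZ^5$. Suppose none of these keys is heavy.

The functions $f_j$ and $f_{j-1}$ agree outside $Q_{c_j}$. On $Q_{c_j}$, the $\nu$-neighborhoods of both values lie in $I_x^+$, by (2) and $a_{c_j}=0$. So passing from $\mathcal A(f_{j-1})$ to $\mathcal A(f_j)$ moves each endpoint by at most $X_{c_j}$.

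Apply (4) for $j=i(s),\dots,T$. The lengths of the intervals grow by a factor at most $(1+1/(10T))^T<1.2$. Each endpoint therefore moves in total by at most $0.06\,|\mathcal A(f_{i(s)-1})|$. The answer from Step 1 lies in $\mathcal A(f_T)$. $\square$

### B.3 The hard functions

**Proof for Lemma 4.3.**

*Cells.* Split the variables into blocks $x_0,\dots,x_{K-1}\in\mathbb R^m$, where $m=\lfloor d/K\rfloor$, and ignore any remaining coordinates. Choose $M=\lfloor e^{m/100}\rfloor$ unit vectors in $\mathbb R^m$ with pairwise $|\langle v,v'\rangle|\le1/5$. They exist because a random pair violates this with probability at most $2e^{-m/50}$. Group $k$ is a copy of this set and acts on block $x_k$.

Put
$$q(y)=\sqrt{1+\|y\|^2},\qquad p=\nabla q=y/q,\qquad z_v(y)=\langle v,y\rangle-\tfrac45q(y).$$
The sets $\{z_v\ge0\}$ are disjoint, since $\|v+v'\|<8/5$. The derivative of $z_v$ along $v$ is at least $1/5$.

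Fix a smooth $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing in between. Let
$$s_k=(3/2)^k,\qquad A_k=480\cdot2^k-60s_k .$$
Then $A_0=420$ and $A_{k+1}=2A_k+30s_k$. For a cell $v$ of group $k$, define
$$\omega_v=\chi\Big(\frac{z_v-2}{s_k}\Big),\qquad \lambda_v=\int_0^{z_v}\chi(u-1)\,\chi(s_k+3-u)\,du,$$
$$\psi_v=\chi(z_v)+\frac{2A_k\omega_v+10\lambda_v}{210},\qquad Q_v=\{z_v>1\}.$$
All three functions are nondecreasing in $z_v$, and $\omega_v,\lambda_v$ vanish outside $Q_v$. We have $0\le\lambda_v\le3s_k$, so $P\le C2^K$. Wherever $0<\omega_v<1$, we have $d\lambda_v/dz_v=1$.

*The recursion.* Take the complete binary tree with leaves $0,\dots,T$, in order. Number its internal nodes $1,\dots,T$ so that node $j$ has leaf $j-1$ in its left subtree and leaf $j$ in its right subtree. Let $k(j)$ be the level of node $j$, with parents of leaves at level $0$. Assign group $k(j)$ to $j$.

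Fix a smooth nondecreasing $S$ with bounded derivatives, with $|S|\le21$ and $S(u)=u$ for $|u|\le20$. Leaf $i<T$ carries the function
$$V_i(x)=-10\,S(\langle c_{i+1},x_{k(i+1)}\rangle),$$
and $V_T=0$. A node $j$ of level $k$, whose left and right children carry $G^-$ and $G^+$, carries
$$(1-\omega_{c_j})G^-+\omega_{c_j}(G^+-A_k)-10\lambda_{c_j}. \tag{5}$$
By induction, $G^\pm$ take values in $[210-A_k,210]$. Hence
$$-2A_k\le G^+-A_k-G^-\le0. \tag{6}$$

Let $G^{(i)}$ be the function at the root when $\omega_{c_j}$ and $\lambda_{c_j}$ are replaced by zero at every node $j>i$. Inequality (6) still holds in this truncated recursion. Set
$$g_i=\frac1{210}\Big(\sum_kq(x_k)+G^{(i)}\Big).$$

*Condition (2) and part 1.* Leaves beyond $i$ have weight zero in $G^{(i)}$, which proves part 1. The key $c_j$ enters $g_{j-1}$ only through $V_{j-1}$, whose weight lies in $[0,1]$. Replacing $V_{j-1}$ by zero defines $u_j$ and gives the first half of (2).

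The recursions for $G^{(j)}$ and $G^{(j-1)}$ differ only at node $j$. By (6), the difference there is at most $2A_k\omega_{c_j}+10\lambda_{c_j}$ in absolute value. The ancestors of $j$ multiply it by weights in $[0,1]$. This gives the second half of (2).

*Part 2.* The first two derivatives of $\lambda_v$ and $\chi(z_v)$ are bounded by $C$, and $\|\nabla\omega_v\|\le C/s_k$. Where $z_v>2$, we have $\|\nabla^2z_v\|\le1/q\le1/z_v$. Together with $\chi'(u)\le Cu$ for $u\ge0$, this gives $\|\nabla^2\omega_v\|\le C/s_k^2$.

Since $A_k\le Cs_k^2$, every ridge is $C$-smooth. Ridges in one group have disjoint supports, and different groups use different blocks. So $\sum_va_v\psi_v$ is $C\rho$-smooth.

Split each function (5) into its weighted average of the $V_i$ and a remainder. The averages are bounded by $210$. At level $k$, the bound on their gradient grows by at most $C/s_k$, so it stays bounded. The bound on their Hessian then also grows by at most $C/s_k$, and stays bounded.

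The remainders of the two children of a level-$k$ node depend only on blocks below $k$. They are bounded by $A_k$. By induction, their gradients are bounded by $C(4/3)^k$. Let $b_k$ bound their Hessians. The term $\lambda_{c_j}$ acts on a different block from these remainders, so
$$b_{k+1}\le\max\{b_k,C\}+\frac{C(4/3)^k}{s_k}+\frac{CA_k}{s_k^2}\le\max\{b_k,C\}+C(8/9)^k .$$
Thus $b_K\le C$, and $f_T$ is $C\rho$-smooth and Lipschitz.

The function $f_T$ is coercive in the blocks, so it attains its minimum. The ridges are nonnegative and vanish at $0$, and $q$ is minimal at $0$. The initial gap is therefore at most $A_K/210\le3\cdot2^K$.

*Part 3.* Fix $x$ and put $\tilde f=210f_T$. Walk down from the root, going left when $\omega_{c_j}=0$ and right when $\omega_{c_j}=1$. In both cases $\nabla\omega_{c_j}=0$.

Suppose first that the walk stops at a node $j$ with $0<\omega_{c_j}<1$. Differentiate $\tilde f$ along $c_j$ in block $k(j)$.

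- The ridges contribute nothing, because $a_{c_j}=0$ and the other ridges of this group vanish nearby.
- The function $q$ contributes at most $1$, and $-10\lambda_{c_j}$ contributes at most $-2$.
- The derivative of $\omega_{c_j}$ contributes at most $0$, by (6).
- The only term below node $j$ that depends on this block is $V_{j-1}$, and it contributes at most $0$.

Hence $\|\nabla\tilde f\|\ge1$.

Suppose next that the walk reaches a leaf $i<T$. Write $v=c_{i+1}$ and $y=x_{k(i+1)}$. The walk turned left at node $i+1$, so $z_v(y)\le2$. The gradient of $\tilde f$ in this block is
$$p-10S'(\langle v,y\rangle)\,v-10\lambda'\,(v-\tfrac45p)+(\text{ridge term}),\qquad \lambda'=d\lambda_v/dz_v\ge0 .$$

If $z_{v'}(y)>0$ for some $v'\ne v$, then $\lambda'=0$, and the ridge term is a nonnegative multiple of $v'-\frac45p$. Take $e=v'-\langle v,v'\rangle v$, for which $4/5\le\|e\|\le1$. Then
$$\langle v,e\rangle=0,\qquad \langle v'-\tfrac45p,e\rangle\ge\|e\|^2-\tfrac45\|e\|\ge0,\qquad \langle p,e\rangle\ge\tfrac45-\tfrac15 .$$
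So the gradient has norm at least $3/5$, whatever the height of the ridge.

Otherwise the ridge term is zero, and three cases remain.

- If $|\langle v,y\rangle|\le20$, the component along $v$ is at most $-9$.
- If $\langle v,y\rangle<-20$, then $\lambda'=0$ and $\langle p,v\rangle<0$. The norm is at least $\|p\|\ge0.9$.
- If $\langle v,y\rangle>20$, then $\langle p,v\rangle\le4/5+2/q\le0.9$. The component orthogonal to $v$ is $(1+8\lambda')(p-\langle p,v\rangle v)$. Its squared norm is at least $1-1/400-0.81>0.16$.

Thus $\|\nabla f_T\|\ge0.4/210>1/600$ unless the walk reaches leaf $T$. In that case $\omega_{c_T}=1$, so $x\in Q_{c_T}$. $\square$

**Proof for Theorem 4.1.** Use the objective $x\mapsto Uf_T(x/b)$, where $b=C\rho\epsilon/L$ and $U=600\epsilon b$. It is $L$-smooth. When the keys have height zero, all its $\epsilon$-stationary points lie in $bQ_{c_T}$.

Let $K$ be the largest integer with $C2^KU\le H$. If $K<1$, the claim is trivial. Otherwise the initial gap is at most $\Delta$, and (1) holds at depth $4P$ in the rescaled units. The rescaled error $\nu/U$ is at most $1$.

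Each of $T,\rho,P$ is at most $C\kappa$. Hence A1 gives $nT\rho P\Gamma U/\nu\le B^C$ for $n,\Gamma\le B$. Since $K\le C\ell$, we have $M\ge e^{cd/\ell}$. So Lemma 4.2 applies when $c_0$ is small.

Suppose an algorithm uses at most $T-1$ iterations. Fix its random seed and take $i(s)=s$. By Lemma 4.3(1), the measurements of iteration $s$ depend only on the heights and $c_1,\dots,c_{s-1}$. The output depends only on the heights and $c_1,\dots,c_{T-1}$. Given heights with at least $M/4$ zero-height cells in each group, it therefore lies in $bQ_{c_T}$ with probability at most $4/M$.

Let the actual oracle give the answer of this rule when it is legitimate, and the exact value otherwise. The algorithm then succeeds with probability at most $0.1+4/M<2/3$. Averaging over the seed shows that it fails the required guarantee for some fixed heights and keys. Hence $\mathcal I(\Phi)\ge T=2^K-1$. $\square$

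### B.4 Consequences

We first compute the contrast and a selector for each family. Affine functions have contrast at most $3$. Throughout, $h\le R$.

*Polynomials.* Let $\mathsf T_D$ be the Chebyshev polynomial. Chebyshev's extremal inequality says that a polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, is bounded by $\mathsf T_D(|u|)$ for $|u|\ge1$. For $s\ge0$,
$$\tfrac12(1+\sqrt{2s})^D\le\mathsf T_D(1+s)\le e^{D\sqrt{2s}} .$$
Subtracting the midpoint of the range on $I$ shows that the contrast is at most $e^{2D/\sqrt\rho}$, at every depth. The polynomial $\mathsf T_D(1-2u/R)$ is an $(h,R,\frac12e^{D\sqrt{h/R}})$-selector.

*Powers.* For $\varphi(u)=u^k$, let $m=\max_I|u|\ge|I|/2$. Then
$$\operatorname{osc}(\varphi;I)\ge m^k-(m-|I|/2)^k\ge\tfrac12|I|m^{k-1},\qquad
\operatorname{osc}(\varphi;I^+)\le3|I|k\,(m+|I|/\rho)^{k-1}.$$
So the contrast is at most $6Ne^{2N/\rho}$, at every depth. The function $(1-u/R)^N$ is an $(h,R,e^{Nh/(2R)})$-selector.

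*Exponentials.* At ratio $1$ and depth $H$, the contrast is at most $3e^{\beta H}$, since $1-e^{-3s}\le3(1-e^{-s})$. The function $e^{-\beta u}$ is an $(h,R,e^{\beta h})$-selector for every $R$.

**Proof for Theorem 5.1.** For the lower bounds, apply Theorem 4.1 with $(\rho,H)$ equal to
$$\big(1+C(D\ell/d)^2,\ \Delta\big),\qquad\big(1+CN\ell/d,\ \Delta\big),\qquad\big(1,\ \min\{\Delta,cd/(\beta\ell)\}\big),$$
respectively. The claim is trivial if $\rho>\kappa$. Otherwise the contrast is at most $B$ in each case. For powers, this uses $N\le d\kappa\le\sqrt B$.

For the upper bounds, Theorem 3.2 needs selectors with $h/R=\delta/(50t)$ and $\log\Gamma=Cd\ell$. They exist in the following ranges:

- for polynomials, $t\le c(D/d)^2/\ell^3$;
- for powers, $t\le c(N/d)/\ell^2$;
- for exponentials, $t\ge Cd\ell^2L/(\beta\epsilon^2)$.

Let $t_{\min}$ and $t_{\max}$ be the smallest and largest powers of two in the intersection of this range with $[1,\kappa]$. If there are none, use the final phase alone. Stop the algorithm once it exceeds the stated number of iterations. It then makes $O(\kappa d\ell^2)\le B$ measurements. $\square$

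**Proof for Theorem 5.2.** The lower bound is trivial if $\rho_\Phi(B)=\infty$. Otherwise it is Theorem 4.1 with $H=\Delta$ and $\rho=2\rho_\Phi(B)$.

For the upper bound, put $\Gamma=e^{Cd\ell}$ and let $1\le\rho<\rho_\Phi(2\Gamma+1)$. Some $\varphi\in\Phi$ and some $I$ satisfy $\operatorname{osc}(\varphi;I^+)>(2\Gamma+1)\operatorname{osc}(\varphi;I)$. One of the two added pieces of $I^+$ then has oscillation greater than $\Gamma\operatorname{osc}(\varphi;I)$.

Fix any $R>0$. By affine changes of argument and value, we can make $I=[0,R]$ and make this piece $[-R/\rho,0]$, with $\varphi$ nonincreasing, $\varphi(R)=0$, and oscillation exactly $\Gamma$ on the piece. The result is an $(R/\rho,R,\Gamma)$-selector.

So Theorem 3.2 applies to all $1\le t\le\min\{\kappa,\delta\rho/50\}$, which gives the claim. If $\rho_\Phi(2\Gamma+1)\le C\ell$, the final phase alone gives it. $\square$

**Proof for Theorem 5.3.** Rescale so that $L=R_0=1$.

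(1) Choose $M=2^d$ points in the ball of radius $1/2$, at mutual distance at least $1/4$. They form a single group of cells. Let $Q_v$ be the ball of radius $1/16$ around $v$. Let $\psi_v$ be a fixed smooth radial bump with values in $[0,1]$, equal to $1$ on $Q_v$ and supported within distance less than $1/8$ of $v$.

Take $T=P=1$ and $g_0=u_1=0$. Let $-g_1$ be a smooth radial bump with values in $[0,1]$ and maximum $1$, supported in $Q_{c_1}$. This is a ridge system. The function $f_1$ is $C\rho$-smooth and has a minimizer in the unit ball. When $a_{c_1}=0$, its minimum is $-1$, and it is nonnegative outside $Q_{c_1}$.

Use the objective $2\eta f_1$. Take $\rho=c/\eta$ for polynomials and powers, and $\rho=1$ for exponentials. The objective is then $1$-smooth, and a successful output must lie in $Q_{c_1}$.

By the contrast bounds above and $\eta\ge e^{-cd}$, each of $n$, $\rho$, $\Gamma$ and $\eta/\nu$ is at most $e^{c'd}$. Here $c'$ can be made as small as we wish by choosing the constants of the theorem. So Lemma 4.2 applies with $i(s)=1$ for every $s$, because $f_0$ does not depend on $c_1$. The output of this run depends only on the heights. As in the proof of Theorem 4.1, the success probability is at most $0.1+4/M$.

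(2) Write $f^*=\min f$ and $h=\eta/8$. On the unit ball, $f\le f^*+2$. Take a $\sqrt h$-net $X$ of that ball with $|X|\le(3/\sqrt h)^d$. Smoothness at the minimizer gives $\min_Xf\le f^*+h/2$. The assumed parameter provides an $(h,3,4|X|^2)$-selector, and $\nu$ satisfies the condition of Lemma 3.1.

First measure $f(0)$, obtaining $\hat f$. Next, in parallel, run $C$ copies of Lemma 3.1 for each $\tau\in h\mathbb Z\cap[\hat f-3,\hat f+1]$. One of these thresholds lies in $[f^*+2.5h,\,f^*+3.5h]$ and meets the hypotheses of the lemma. So with probability at least $2/3$, some candidate has value below $f^*+4.5h$.

Finally, measure all candidates and return the best. Its value is at most $f^*+4.5h+2\nu\le f^*+\eta$. $\square$
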